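# A Short Proof of the Two Class Gaussian Error Bound for Principal Components Null Space Analysis

Claude

*Autonomous unpublished manuscript*

***Abstract*—Principal components null space analysis (PCNSA) classifies a query by measuring its distance from each class mean along that class's directions of least variance. Vaswani and Chellappa bounded its error probability for two Gaussian classes. We derive their bound, with its misprints corrected, from a single chain of inequalities between coordinates of the query. The proof covers all subspace dimensions at once and allows ties and singular covariance matrices. It uses the same two boxes as the original proof but compares them directly, so the distribution of neither distance has to be estimated. Since it needs no orthogonal change of variables, it also gives a more general bound. In one family of examples, this bound decays exponentially with the dimension, while the original decays at most polynomially.**

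## I. Introduction

When classes have very different covariance matrices, a direction that identifies one class may say little about another. PCNSA [1] therefore gives each class its own subspace of low variance, called its approximate null space (ANS). An error occurs when a query is closer to the wrong class in that class's ANS than to the correct class in the correct ANS. The two distances are norms of correlated Gaussian vectors, which makes the error probability awkward to evaluate.

The main theorem of [1], its Theorem 2, bounds this probability using only the scalar normal distribution function. We give a shorter proof of the full theorem. The idea is that *if a misclassified query has small coordinates in its own ANS, then it has small coordinates in the other ANS.* The probabilities of these two conditions on the coordinates give the two terms of the bound.

### A. Related Work

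PCNSA was introduced in [2] and analyzed further in [3] and [1]. The Appendix of [1] contains the simplest earlier proof of the bound that we know, and our comparison is with that version. It splits the error event at a threshold on the distances, then estimates one distance using an inscribed box and the other using a circumscribed cube. Both boxes, and the use of independence to find their probabilities, are taken from [1]. Our proof shortens that argument and is not an unrelated method.

The probability inequality that we use, $P(E\cap A)\ge P(E)+P(A)-1$, is the classical Boole–Fréchet inequality. It also underlies Makarov's bounds for a sum of dependent variables [4]; see [5] for a recent account.

Other subspace classifiers have been analyzed by different methods. Huang, Qiu, and Calderbank [6] relate the small noise error of the nearest subspace classifier to principal angles. Sokolić *et al.* [7] use an exponential bound to study mismatched classification of zero mean Gaussian classes. We do not use their results.

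### B. Problem Formulation

Let $\mathbf X\in\mathbb R^L$ be the query after projection onto the principal components. Class $C_i$, $i=1,2$, has mean $\mu_i$ and covariance $\Sigma_i$. All probabilities below are conditional on $\mathbf X\in C_1$. Exchanging the labels gives the results for $C_2$.

Let $Z$ be a standard normal variable with distribution function $\Phi$. For $t,\sigma\ge0$, define $p(t;\alpha,\sigma)\triangleq P(|\alpha+\sigma Z|\le t)$. This function is even in $\alpha$, and for $\sigma>0$,

$$p(t;\alpha,\sigma)=\Phi\left(\frac{\alpha+t}{\sigma}\right)-\Phi\left(\frac{\alpha-t}{\sigma}\right).\tag{1}$$

### C. Paper Organization

Section II describes the classifier, and Section III states the bounds. Section IV compares the proofs and the bounds with those of [1]. Section V concludes. The proofs for Section III are in the Appendix.

## II. The PCNSA Classifier

### A. Assumptions

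1) The query has distribution $\mathcal N(\mu_1,\Sigma_1)$, where $\Sigma_1$ may be singular.

2) The ANS of class $i$ is given by a fixed $L\times M_i$ matrix $N_i$ whose columns are orthonormal eigenvectors of $\Sigma_i$.

We denote the columns of $N_1$ by $e_1,\dots,e_{M_1}$ and their eigenvalues by $s_1^2,\dots,s_{M_1}^2$, with $s_j\ge0$. PCNSA selects eigenvectors with small eigenvalues, but the bounds hold for any selection. The conditions on eigenvalue ratios and mean separation in [1, Sec. II-A] serve to make the bounds small, and are not needed to prove them.

### B. Algorithm [1], [2]

The classifier chooses the class with the smaller value of

$$d_i\triangleq\|N_i^T(\mathbf X-\mu_i)\|.\tag{2}$$

We count ties as errors and set $E_1\triangleq\{d_2\le d_1\}$. This event contains the error event $\{d_2<d_1\}$ of [1].

## III. Error Probability for Two Classes

Throughout this section, let

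$$\beta\triangleq N_2^T(\mu_2-\mu_1),\qquad S\triangleq N_2^T\Sigma_1N_2.\tag{3}$$

Theorems 1 and 2 are those of Vaswani and Chellappa, numbered as in [1].

### A. Gaussian Classes With One-Dimensional ANS

*Theorem 1:* Under Assumptions 1 and 2, with $M_1=M_2=1$,

$$P(E_1)\le\inf_{k>0}\left[p\big(ks_1;|\beta|,\sqrt S\big)+2(1-\Phi(k))\right].\tag{4}$$

*Proof:* This is the case $M_1=M_2=1$ of Theorem 2. ∎

### B. Gaussian Classes With ANS of Any Dimension

*Theorem 2:* Let Assumptions 1 and 2 hold. Let $u_1,\dots,u_{M_2}$ be orthonormal eigenvectors of $S$, and put

$$\alpha_l\triangleq|u_l^T\beta|,\qquad\sigma_l\triangleq\sqrt{u_l^TSu_l}.\tag{5}$$

Then, with $\Delta\triangleq k\sqrt{s_1^2+\dots+s_{M_1}^2}$,

$$P(E_1)\le\inf_{k>0}\left[\prod_{l=1}^{M_2}p(\Delta;\alpha_l,\sigma_l)+1-(2\Phi(k)-1)^{M_1}\right].\tag{6}$$

*Proof:* Given in the Appendix.

By (1), inequality (6) is the integral form of [1, eq. (11)]. Three points in the printed statements need correction.

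1) The first line of [1, eq. (11)] has $2-2\Phi(k)$ where its second line correctly has $\int_{-k}^k\mathcal N(z;0,1)\,dz=2\Phi(k)-1$.

2) In [1, eq. (10)], the quantity $\lambda^2_{\mathrm{ANS},1,j}$ must be read as the variance $s_j^2$. It is used that way in [1, eqs. (35), (36)], although elsewhere $\lambda$ itself denotes a variance.

3) The limits of the first integral in [1, eq. (7)] are interchanged.

The first two corrections are necessary. Suppose that $\Sigma_1$ is nonsingular and $N_1^T(\mu_2-\mu_1)\ne0$. Then $d_2<d_1$ in a neighborhood of $\mu_2$, so the error probability is positive. Without the first correction, the bound would tend to zero as $k\to0$. Without the second, scaling the data by $\epsilon$ would multiply each $\Delta/\sigma_l$ by $\epsilon$ and leave the error probability unchanged. Letting $\epsilon\to0$ and then $k\to\infty$ would again give a bound of zero.

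### C. Extension to Other Directions and Distributions

The proof of Theorem 2 does not need the $u_l$ to be orthogonal, and it uses the Gaussian assumption only in its last step. This gives the following extension.

*Theorem 3:* Let Assumption 2 hold, and let $a=(a_1,\dots,a_{M_1})$ have nonnegative entries.

(a) Suppose that Assumption 1 holds. Let $u_1,\dots,u_n\in\mathbb R^{M_2}$ be any unit vectors with $u_l^TSu_r=0$ for $l\ne r$, and define $\alpha_l,\sigma_l$ by (5). Then

$$P(E_1)\le\prod_{l=1}^{n}p(\|a\|;\alpha_l,\sigma_l)+1-\prod_{j=1}^{M_1}p(a_j;0,s_j).\tag{7}$$

(b) For any distribution of $\mathbf X$ and any unit vector $u\in\mathbb R^{M_2}$,

$$P(E_1)\le P\big(|u^TN_2^T(\mathbf X-\mu_2)|\le\|a\|\big)+\sum_{j=1}^{M_1}P\big(|e_j^T(\mathbf X-\mu_1)|>a_j\big).\tag{8}$$

*Proof:* Given in the Appendix.

For $M_1=M_2=1$, inequality (8) is the non-Gaussian inequality in [1, eq. (12)]. In higher dimensions it still involves only scalar distributions, but it does not have the product form of (7).

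## IV. Comparison With the Original Analysis

### A. Comparing the Proofs

Table I lists the steps of the two proofs.

TABLE I
STEPS IN THE TWO PROOFS OF THEOREM 2

| Step | Proof in [1] (its equation numbers) | Present proof |
|---|---|---|
| Inclusions between events | Three: (30), (35), and the one after (39) | One |
| Estimates of the distribution of a distance | Two: (36) and (40) | None |
| Rewriting $d_2$ by an orthogonal change of variables | (37)–(39) | Replaced by Cauchy–Schwarz |
| Independence of uncorrelated Gaussian coordinates | Used | Used |

The saving arises because both terms of (6) come from boxes. The Euclidean balls $\{d_1\le\Delta\}$ and $\{d_2\le\Delta\}$, through which the original proof passes, do not appear in the result, and their probabilities need not be introduced.

### B. Comparing the Bounds

The freedom to choose directions in (7) can make a large difference. Take $L=m+1$, $\mu_1=0$, $\mu_2=(1,\dots,1)^T$, and

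$$\Sigma_1=\operatorname{diag}(1,\sigma_1^2,\dots,\sigma_m^2),\qquad\Sigma_2=\operatorname{diag}(4,1,\dots,1),$$

with distinct $\sigma_l\in(1,2]$. Let $N_1$ be the first coordinate vector, and let $N_2$ consist of the other $m$. These are the trailing eigenvectors of the two classes. Since $S$ is diagonal with distinct entries, Theorem 2 has $\alpha_l=1$ for all $l$, and $\Delta=k$.

Write $Q=1-\Phi$. We use the standard facts that $Q(t)\le\frac12e^{-t^2/2}$ for $t\ge0$ and that $\ln Q(t)\sim-t^2/2$ as $t\to\infty$.

*1) The Original Bound:* Put $k_m=1+\sqrt{8\ln(2m)}$. For $k\ge k_m$,

$$1-p(k;1,\sigma_l)\le2Q\left(\frac{k-1}{2}\right)\le\frac1{2m},$$

so the product in (6) is at least $1/2$. For $k\le k_m$, the remaining term is $2Q(k)\ge2Q(k_m)$. Since $2Q(k_m)<1/2$, the right side of (6) is at least $2Q(k_m)$, which equals $m^{-4+o(1)}$ as $m\to\infty$.

*2) The Extended Bound:* In (7), take the single direction $(1,\dots,1)^T/\sqrt m$ and $a_1=\sqrt m/3$. Along this direction, $\alpha=\sqrt m$ and $\sigma\le2$. Hence

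$$P(E_1)\le Q\left(\frac{\sqrt m-a_1}{2}\right)+2Q(a_1)=3Q\left(\frac{\sqrt m}{3}\right)\le\frac32e^{-m/18}.$$

## V. Conclusions and Future Directions

The two class Gaussian error bound for PCNSA follows from one inclusion between events and the independence of uncorrelated Gaussian coordinates. The same inclusion allows other directions and thresholds, and it gives a bound without the product form for non-Gaussian classes. As in [1], the means and subspaces are treated as known. We have not addressed the effect of estimating them from training data, or the best choice of directions in (7).

## Appendix
## Proofs for Section III

*Proof of Theorem 2*

Fix $k>0$. Let $V_j=e_j^T(\mathbf X-\mu_1)$ and $W_l=u_l^TN_2^T(\mathbf X-\mu_2)$, and let $A$ be the event that $|V_j|\le ks_j$ for all $j$. On $E_1\cap A$, for every $l$,

$$|W_l|\le d_2\le d_1=\|V\|\le\Delta,\tag{9}$$

where the first inequality is Cauchy–Schwarz. Therefore

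$$P(E_1)\le P\big(|W_l|\le\Delta\text{ for all }l\big)+1-P(A).\tag{10}$$

The Gaussian vectors $V$ and $W$ have diagonal covariance matrices $(e_j^T\Sigma_1e_r)$ and $(u_l^TSu_r)$. So each has independent coordinates, with $V_j\sim\mathcal N(0,s_j^2)$ and $W_l\sim\mathcal N(\pm\alpha_l,\sigma_l^2)$. Thus the first term on the right of (10) equals $\prod_lp(\Delta;\alpha_l,\sigma_l)$, and $P(A)\ge(2\Phi(k)-1)^{M_1}$. Taking the infimum over $k$ gives (6). ∎

*Proof of Theorem 3*

In the preceding proof, replace $ks_j$ by $a_j$ and $\Delta$ by $\|a\|$. Then (9) and (10) hold for any unit vectors $u_l$ and any distribution of $\mathbf X$.

In case (a), $V$ and $W$ are again Gaussian with diagonal covariance matrices. Both probabilities on the right of (10) therefore factor, which gives (7).

In case (b), use the single vector $u$ and the union bound $1-P(A)\le\sum_jP(|V_j|>a_j)$. This gives (8). ∎

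## References

[1] N. Vaswani and R. Chellappa, "Principal components null space analysis for image and video classification," *IEEE Trans. Image Process.*, vol. 15, no. 7, pp. 1816–1830, Jul. 2006.

[2] N. Vaswani, "A linear classifier for Gaussian class conditional distributions with unequal covariance matrices," in *Proc. Int. Conf. Pattern Recognition*, 2002.

[3] N. Vaswani and R. Chellappa, "Classification probability analysis of principal component null space analysis," in *Proc. Int. Conf. Pattern Recognition*, 2004.

[4] G. D. Makarov, "Estimates for the distribution function of a sum of two random variables when the marginal distributions are fixed," *Theory Probab. Appl.*, vol. 26, no. 4, pp. 803–806, 1982.

[5] Z. Zhang and T. S. Richardson, "Bounds on the distribution of a sum of two random variables: Revisiting a problem of Kolmogorov with application to individual treatment effects," arXiv:2405.08806, 2024.

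[6] J. Huang, Q. Qiu, and R. Calderbank, "The role of principal angles in subspace classification," arXiv:1507.04230, 2015.

[7] J. Sokolić, F. Renna, R. Calderbank, and M. R. D. Rodrigues, "Mismatch in the classification of linear subspaces: Sufficient conditions for reliable classification," *IEEE Trans. Signal Process.*, vol. 64, no. 12, Jun. 2016.
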